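# A Sharp Two-Thirds Law for Invariant Representation Learning in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invariant representation should predict a target well while being useless for predicting a protected attribute. For regression, Zhao et al. (2022) bounded the achievable tradeoff by a curve that depends only on second moments. They showed that the bound is tight for Gaussian features and conjectured that the property responsible holds more widely. We determine by what factor their bound can be improved on each of Borell's classes of $s$-concave distributions. For log-concave data and an attribute of any dimension, an exactly invariant representation attains at least $2/3$ of the bound, and two independent exponential variables show that $2/3$ is best possible. For $-1/2<s\le 1/2$ the optimal constant is $2(1+2s)/(3(1+s))$. Limiting the representation to $k$ bits multiplies the optimal constant by exactly $1-4^{-k}$. One deterministic encoder, a tree of least-absolute-deviation regressions, attains all of these constants. As an application, we obtain an inner bound on the whole accuracy–invariance frontier, which certifies sub-optimality for non-Gaussian data.

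## 1 Introduction

Applications in fairness and privacy often call for features $Z$ that are informative about a target $Y$ and uninformative about an attribute $A$. Under the squared loss, the information retained is $\operatorname{Var}\mathbb E[Y\mid Z]$. No adversary gains from seeing $Z$ precisely when $\mathbb E[A\mid Z]$ is constant. Zhao et al. (2022) proved that every such invariant $Z$ satisfies

$$\operatorname{Var}\mathbb E[Y\mid Z]\le(1-\rho^2)\operatorname{Var}(Y),\tag{1}$$

where $\rho$ is the correlation between $Y$ and $A$. They extended (1) to a full tradeoff curve, which is attained under a *regularity* condition. They established regularity for Gaussian features and conjectured it in broader settings.

Regularity turns out to be restrictive. By a theorem of Massicot and Langbort (2023), in dimension at least two it holds only for elliptical distributions. For other data, the obvious candidate for attaining (1), the residual of the linear regression of $Y$ on $A$, can be far from invariant. Take $Y=X_1-X_2$ and $A=X_1+X_2$, with $X_1,X_2$ independent standard exponentials. The residual is $Y$ itself, and $\mathbb E[A\mid Y]=1+|Y|$ explains half the variance of $A$.

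In this paper we ask how much of the accuracy allowed by (1) can actually be achieved. In the example the answer is exactly two thirds, and we prove that no log-concave distribution is worse.

### 1.1 Our Contributions

For $-1/2<s\le1/2$, let

$$c_s:=\frac23\cdot\frac{1+2s}{1+s}.$$

- For $s$-concave data, we construct an exactly invariant $k$-bit representation that attains a fraction $(1-4^{-k})c_s$ of the bound (1). The attribute may have any dimension (Theorem 4.1).
- We give an example that matches this fraction for every $s$, $k$ and $\rho$, against all randomized encoders (Theorem 4.2).
- We show that the entire frontier is within the factor $c_s$ of the known outer bound (Theorem 5.2). Without a shape assumption, it can collapse to the trivial diagonal (Proposition 5.1).

The main new step is an inequality between successive splits of the encoder (Lemma 4.2): each bit gains at least a quarter of what the previous bit gained.

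### 1.2 Related Work

Accuracy–invariance tradeoffs have been studied under maximal-correlation constraints (Asoodeh et al., 2016), under independence (Chzhen et al., 2020), and against linear adversaries (Belrose et al., 2023). Sadeghi et al. (2022) solve a kernel version of the problem, and rely on approximate normality to control nonlinear leakage. Xu and Zhao (2025) describe the Blackwell-undominated signals under constraints on the posterior mean of the attribute.

The closest results to ours come from quadratic Bayesian persuasion, which leads to the same semidefinite relaxation as in Zhao et al. (2022). Tamura (2018) proved the relaxation tight for Gaussian priors, Sayin and Başar (2019) treated finite priors, and Massicot and Langbort (2023, Theorem 1) characterized when it is tight for all objectives. Stochastic localization compares log-concave vectors with Gaussian ones (e.g., Bizeul and Klartag, 2025), with unspecified constants and logarithmic losses in the dimension. To our knowledge, the optimal constant in the converse to (1) was not known for any class considered here, even when $A$ is scalar.

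Our encoder combines classical ideas. Without an attribute, it is the splitting at conditional means of Dubins (1968). Repeated hyperplane cuts that preserve a linear constraint come from Payne and Weinberger (1960) and Lovász and Simonovits (1993). The link between quantile regression (Koenker and Bassett, 1978) and mean independence is developed by Carlier et al. (2016). The known convexity inequalities that we use are credited in Appendix A.1.

## 2 Preliminaries

Let $X$ be the input, $Y\in\mathbb R$ the target and $A\in\mathbb R^d$ the attribute. A representation is a possibly randomized function $Z=g(X)$. We call it *invariant* if $\mathbb E[A\mid Z]=\mathbb EA$ almost surely.

We take $Y$ and $A$ to be functions of $X$. In the noisy case, all results apply to the pair $(\mathbb E[Y\mid X],\mathbb E[A\mid X])$, which has the same conditional means given $Z$. We write $x_+=\max(x,0)$.

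**Definition 2.1.** A finite measure $\mu$ on $\mathbb R^n$ is *$s$-concave* if

$$\mu((1-t)B+tC)\ge\big((1-t)\mu(B)^s+t\mu(C)^s\big)^{1/s}$$

for all $t\in(0,1)$ and all compact $B,C$ of positive measure. For $s=0$ the right side is $\mu(B)^{1-t}\mu(C)^t$. A random vector is $s$-concave if its law is.

A function $f\ge0$ is *$\gamma$-concave* if $\{f>0\}$ is convex and $f^\gamma/\gamma$ is concave on it (read $\log f$ for $\gamma=0$). We use the following results of Borell (1974, 1975).

- **(B1)** $s$-concavity is preserved by affine maps, by restriction to convex sets, and by lowering $s$.
- **(B2)** For $s<1/n$, a finite measure on $\mathbb R^n$ that is not carried by a hyperplane is $s$-concave if and only if it has an $s/(1-ns)$-concave density. Uniform measures on convex bodies are $1/n$-concave.
- **(B3)** For $s>-1/2$, an $s$-concave vector has finite second moments.

**Assumption 2.1.** $(Y,A)$ is $s$-concave for some $s\in(-1/2,1/2]$.

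In the model of Zhao et al. (2022), $Y$ and $A$ are linear in a feature vector. By (B1), it suffices that this vector be $s$-concave.

### 2.1 Motivating Examples

**Example 2.1 (Log-concave features).** The case $s=0$ contains Gaussian, Laplace, logistic and exponential features, their linear images, and their truncations to convex sets. Here $c_0=2/3$.

**Example 2.2 (Bounded features).** The uniform law on a convex body in $\mathbb R^n$, $n\ge2$, has $s=1/n$ and $c_s=\frac{2(n+2)}{3(n+1)}$.

**Example 2.3 (Heavy tails).** Multivariate Student and Pareto laws with tail index $p>2$, and their convex truncations, have $s=-1/p$ and $c_s=\frac{2(p-2)}{3(p-1)}$.

## 3 The Feasible Region and Its Outer Bound

Following Zhao et al. (2022), let $E_Y^*$ be the supremum of $\operatorname{Var}\mathbb E[Y\mid Z]$ over invariant $Z$. Let

$$\Gamma:=\min_{\beta\in\mathbb R^d}\operatorname{Var}(Y-\beta^\top A).$$

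If $Z$ is invariant, then $\mathbb E[Y\mid Z]$ and $\mathbb E[Y-\beta^\top A\mid Z]$ differ by a constant. Hence $E_Y^*\le\Gamma$, which for $d=1$ is (1).

For $d=1$, positive variances and $|\rho|<1$, the Pareto frontier of the feasible region is described by

$$T(\alpha):=\sup\left\{\frac{\operatorname{Var}\mathbb E[Y\mid Z]}{\operatorname{Var}Y}:\ \frac{\operatorname{Var}\mathbb E[A\mid Z]}{\operatorname{Var}A}\le\alpha\right\},\qquad 0\le\alpha\le1.$$

Theorem 5.3 of Zhao et al. (2022), with the sign of $A$ chosen to make the correlation nonnegative, states that $T\le B_\rho$, where

$$B_\rho(\alpha):=\begin{cases}\big(|\rho|\sqrt\alpha+\sqrt{(1-\rho^2)(1-\alpha)}\big)^2,&\alpha\le\rho^2,\\ 1,&\alpha>\rho^2.\end{cases}$$

The function $B_\rho$ is nondecreasing. In the other direction, releasing $X$ with probability $\alpha$ and an erasure symbol otherwise gives the trivial bound $T(\alpha)\ge\alpha$.

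## 4 $E_Y^*$: Guaranteed Accuracy under Exact Invariance

**Theorem 4.1.** *Under Assumption 2.1, for every $k\ge1$ there is a deterministic invariant representation $Z_k$ with at most $2^k$ values such that*

$$\operatorname{Var}\mathbb E[Y\mid Z_k]\ge(1-4^{-k})\,c_s\,\Gamma.$$

*There is also a deterministic, real-valued, invariant $Z_\infty$ with $\operatorname{Var}\mathbb E[Y\mid Z_\infty]\ge c_s\Gamma$. In particular, $c_s\Gamma\le E_Y^*\le\Gamma$.*

For a log-concave pair of scalars, the least mean squared error achievable from an invariant representation therefore lies between $\rho^2\operatorname{Var}(Y)$ and $\frac{1+2\rho^2}{3}\operatorname{Var}(Y)$.

### 4.1 A Tree of Least-Absolute-Deviation Splits

The theorem is trivial if $\Gamma=0$. Otherwise, we delete coordinates of $A$ that are affine functions of the others. Then $(Y,A)$ has nonsingular covariance, and hence a density by (B1) and (B2).

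To *split* such a law, choose a minimizer $\beta$ of

$$\mathbb E\big|Y-\mathbb EY-\beta^\top(A-\mathbb EA)\big|,\tag{2}$$

and set

$$W:=Y-\mathbb EY-\beta^\top(A-\mathbb EA),\qquad u:=\Pr(W>0),\qquad F:=\mathbb EW_+=\tfrac12\mathbb E|W|.$$

The two *children* are the conditional laws given $W>0$ and given $W<0$. Each is again $s$-concave with a density. The *gain* of the split is $g:=\operatorname{Var}\mathbb E[Y\mid\operatorname{sign}W]$. We split recursively, and let $Z_k$ record the first $k$ signs.

**Lemma 4.1 (One split).** *Both children have the same mean of $A$ as their parent, and*

$$g=\frac{F^2}{u(1-u)}\ge\frac34\,c_s\,\Gamma.$$

For $s=0$, the first bit thus gives $\Gamma/2$. The difficulty in going further is that each child fits its own coefficient $\beta$, which might leave it very little residual. The next lemma limits this effect, whatever the dimension of $A$.

**Lemma 4.2 (Successive splits).** *Let $F_\pm$ and $g_\pm$ be the values of $F$ and $g$ for the two children. Then*

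$$F_+\ge\frac{F}{8u^2},\qquad F_-\ge\frac{F}{8(1-u)^2},\qquad u\,g_++(1-u)\,g_-\ge\frac g4.$$

The idea of the proof is to write any candidate residual in the upper child as $W-wJ$, where $w=\mathbb E[W\mid W>0]$ and $J$ is affine in $A$ with mean one. After weighting by $J_+$, the ratio $W/J$ has a $(-1/3)$-concave density. Invariance of the parent split constrains this density on *both* sides of zero, and the two constraints together force enough mass near zero.

Theorem 4.1 follows by summing $1+\frac14+\frac1{16}+\cdots$. The proofs are in Appendix A.

### 4.2 Tightness of the Constants

Let $X=(X_1,X_2)$ have density

$$(1-s)\big(1-s(x_1+x_2)\big)^{1/s-2}\quad\text{on }\{x_1,x_2>0,\ s(x_1+x_2)<1\},\tag{3}$$

read as $e^{-x_1-x_2}$ when $s=0$. For $b\in\mathbb R$, put $A=X_1+X_2$ and $Y=X_1-X_2+bA$.

**Theorem 4.2.** *For each $s\in(-1/2,1/2]$ this pair is $s$-concave, and its correlation takes every value in $(-1,1)$ as $b$ varies. Every invariant representation satisfies $\operatorname{Var}\mathbb E[Y\mid Z]\le c_s\Gamma$. If it takes at most $N$ values, then*

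$$\operatorname{Var}\mathbb E[Y\mid Z]\le(1-N^{-2})\,c_s\,\Gamma.$$

With $N=2^k$, this shows that every constant in Theorem 4.1 is optimal.

To check the two theorems against each other, let $s=b=0$, so that $\Gamma=2$. The first split has $W=X_1-X_2$, $u=F=1/2$ and $g=1$. In the upper child, $(Y,A)$ is distributed as $(E_1,E_1+E_2)$ for independent standard exponentials $E_1,E_2$. Its residual is $(E_1-E_2)/2$, so $F_+=1/4$. Both lemmas hold with equality, and the gains sum to $4/3=\frac23\Gamma$.

For $s=1/n$, the density (3) is a marginal of the uniform law on a simplex in $\mathbb R^n$. The constant in Example 2.2 is therefore optimal among convex bodies in each dimension.

## 5 The Frontier

### 5.1 Approximate Regularity

Zhao et al. (2022) call a feature vector $\Phi$ with covariance $\Sigma$ *regular* if every matrix between $0$ and $\Sigma$ equals $\operatorname{Cov}\mathbb E[\Phi\mid Z]$ for some $Z$. Only rank-one matrices are needed to trace their curve. For these, regularity holds up to a sharp constant.

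**Theorem 5.1.** *Let $\Phi\in\mathbb R^n$ be $s$-concave with covariance $\Sigma$, where $-1/2<s\le1/2$. If $vv^\top\preceq\Sigma$, then some randomized function $Z$ of $\Phi$ satisfies $\operatorname{Cov}\mathbb E[\Phi\mid Z]=c_s\,vv^\top$. No larger constant is possible, even for $n=2$.*

**Theorem 5.2.** *Under Assumption 2.1 with $d=1$, positive variances and $|\rho|<1$, every $\alpha\in[0,1]$ satisfies*

$$c_sB_\rho(\alpha)\le c_sB_\rho(\alpha/c_s)\le T(\alpha)\le B_\rho(\alpha).$$

*For each $s$ and $\rho$, the pair in Theorem 4.2 attains the lower bounds at $\alpha=0$.*

### 5.2 Application: Certifying Sub-optimality without Gaussianity

Distance from an outer bound does not show that a representation can be improved, since the bound may be unattainable. Theorem 5.2 gives a valid certificate. If $Z$ has normalized leakage $\alpha$ and normalized accuracy below $c_sB_\rho(\alpha/c_s)$, then another representation is more accurate and leaks no more. At $\alpha=0$, no higher threshold depending only on $s$ and $\rho$ is valid.

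Some assumption on the distribution is needed. The constant $c_s$ tends to zero as $s\downarrow-1/2$, and in general the whole frontier can degenerate.

**Proposition 5.1.** *For every $\rho\in(-1,1)$ and $\delta>0$, there is a three-point law of $(Y,A)$ with correlation $\rho$ such that $\alpha\le T(\alpha)\le\alpha+\delta$ for all $\alpha\in[0,1]$.*

## 6 Conclusion

On $s$-concave data, the second-moment bound on invariant accuracy can overstate the truth by the factor $1/c_s$ and by no more. For log-concave data this factor is $3/2$, regardless of the dimension of the attribute.

Our results concern population quantities and a scalar target, and they leave two questions open. Does the exponential pair have the worst log-concave frontier at every $\alpha>0$ as well? Is $2/3$ still the optimal log-concave constant for vector-valued targets, that is, for matrices of every rank in Theorem 5.1?

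## Appendix A. Proofs for Section 4

### A.1 Known Facts on $s$-Concave Laws

The first lemma contains inequalities of the type due to Berwald (1947), Borell (1973) and Grünbaum (1960). The second is a case of Busemann's theorem as extended by Ball (1988) and Bobkov (2010); for the change of variables, see also Cordero-Erausquin et al. (2015). We prove both in the forms we need. Put

$$K_s:=\frac{2(1+s)}{1+2s}=\frac{4}{3c_s}.$$

**Lemma A.1.** *Let $R$ be a real $s$-concave variable with a density, where $s>-1/2$.*

1. *If $R>0$ almost surely, then $\mathbb ER^2\le K_s(\mathbb ER)^2$.*
2. *If $\mathbb ER=0$, then $1/4<\Pr(R>0)<3/4$.*

*Proof.* Let $S(t)=\Pr(R>t)$ and $\ell_s(x)=(x^s-1)/s$, with $\ell_0=\log$. Definition 2.1 extends to half-lines by inner regularity, so $\ell_s\circ S$ is concave on $\{S>0\}$.

(1) Let $m=(1+s)\mathbb ER$ and $S_0(t)=(1-st/m)_+^{1/s}$, read as $e^{-t/m}$ if $s=0$. Then

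$$\int_0^\infty S_0\,dt=\mathbb ER=\int_0^\infty S\,dt,\qquad\int_0^\infty2tS_0\,dt=K_s(\mathbb ER)^2.$$

For $t>0$, we have $S(t)>S_0(t)$ exactly when $S(t)>0$ and $\ell_s(S(t))/t>-1/m$. This quotient is nonincreasing, because $\ell_s(S(0))=0$. So there is a $t_0\ge0$ with $S>S_0$ on $(0,t_0)$ and $S\le S_0$ on $(t_0,\infty)$. It is finite since the two integrals agree. Therefore

$$\mathbb ER^2-K_s(\mathbb ER)^2=\int_0^\infty2(t-t_0)(S-S_0)\,dt\le0.$$

(2) By (B1) we may assume $-1/2<s<0$. Then $S^s$ is convex on $\{S>0\}$, and $S(R)$ is uniform on $(0,1)$. Jensen's inequality gives $S(0)^s\le\mathbb E\,S(R)^s=1/(1+s)$. Hence $S(0)\ge(1+s)^{-1/s}>1/4$, because $1+s>4^s$ on $(-1/2,0)$. The same argument for $-R$ gives the upper bound. ∎

**Lemma A.2.** *Let $(J,W)$ be $(-1/2)$-concave, with $J$ integrable and $\mathbb EJ=1$. Suppose that either $(J,W)$ has a density, or $J\equiv1$ and $W$ has a density. Then the measure*

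$$\nu(B):=\mathbb E\big[J\,\mathbf 1\{J>0,\ W/J\in B\}\big]$$

*has a density $\Psi^{-3}$, where $\Psi:\mathbb R\to(0,\infty]$ is convex.*

*Proof.* If $J\equiv1$, this is (B2) with $n=1$. Otherwise, (B2) with $n=2$ shows that $(J,W)$ has density $V^{-4}$ for a convex $V:\mathbb R^2\to(0,\infty]$.

Weight this density by $j_+$ and substitute $(j,w)=(1/t,\theta/t)$, whose Jacobian has absolute value $t^{-3}$. In the coordinates $(t,\theta)$, the resulting finite measure has density

$$\big[t\,V(1/t,\theta/t)\big]^{-4},\qquad t>0.$$

The bracket is convex in $(t,\theta)$, since the perspective of a convex function is convex. By (B2) this measure is $(-1/2)$-concave. Its $\theta$-marginal is $\nu$, so the claim follows from (B1) and (B2). ∎

### A.2 Proof of Lemma 4.1

Translate so that $\mathbb EY=0$ and $\mathbb EA=0$. The objective (2) is convex, and it is coercive because $\operatorname{Cov}(A)$ is nonsingular. So a minimizer exists.

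Every residual has a density, so the objective is differentiable by dominated convergence. At a minimizer, $\mathbb E[A\operatorname{sign}W]=0$. Together with $\mathbb EA=0$, this gives

$$\mathbb E[A\,\mathbf 1\{W>0\}]=\mathbb E[A\,\mathbf 1\{W<0\}]=0,\tag{4}$$

which is the first claim.

By (4), $Y$ and $W$ have the same mean in each child. These means are $F/u$ and $-F/(1-u)$. Thus

$$g=\frac{F^2}{u}+\frac{F^2}{1-u}=\frac{F^2}{u(1-u)}.$$

Finally, apply Lemma A.1(1) to $W$ given $W>0$ and to $-W$ given $W<0$:

$$\Gamma\le\mathbb EW^2\le K_s\left(\frac{F^2}{u}+\frac{F^2}{1-u}\right)=K_s\,g.\qquad∎$$

### A.3 Proof of Lemma 4.2

Keep $\mathbb EY=0$ and $\mathbb EA=0$. The claims are invariant under rescaling $Y$, so in Steps 1–4 we assume $F=1/4$. By Lemma A.1(2), $\kappa:=2-4u$ lies in $(-1,1)$. Define

$$L_+:=\frac1{1-\kappa},\qquad L_-:=\frac1{1+\kappa},\qquad w:=\mathbb E[W\mid W>0]=\frac1{4u}=\frac1{2-\kappa}.$$

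Then $0<w<L_+$, and $1+\kappa\theta>0$ for all $\theta\in[-L_-,L_+]$.

**Step 1: reduction to one dimension.** By (4), $A$ has mean zero in the upper child. The residual of that child is therefore $W-w-\eta^\top A$ for some vector $\eta$. Write it as $W-wJ$, where $J:=1+\eta^\top A/w$. It has mean zero in the child, so

$$uF_+=\mathbb E\big[(wJ-W)_+\mathbf 1\{W>0\}\big].\tag{5}$$

Under the parent law, $(J,W)$ satisfies the hypotheses of Lemma A.2. Let $M=\Psi^{-3}$ be the density given there, and define, with the oriented integral when $c<0$,

$$D(c):=\int_0^c(c-\theta)M(\theta)\,d\theta.$$

For $c>0$, the definition of $\nu$ gives

$$D(c)=\mathbb E\big[(cJ-W)_+\mathbf 1\{W>0\}\big],\qquad D(-c)=\mathbb E\big[(cJ+W)_+\mathbf 1\{W<0\}\big].\tag{6}$$

The indicator of $\{J>0\}$ can be omitted in (6), because both integrands vanish where $J\le0$. By (5), $uF_+=D(w)$.

**Step 2: two endpoint inequalities.** By (4), $\mathbb E[J\mathbf 1\{W>0\}]=u$ and $\mathbb E[J\mathbf 1\{W<0\}]=1-u$. Drop the positive parts in (6) and use $u=(2-\kappa)/4$:

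$$D(L_+)\ge uL_+-\frac14=\frac{L_+}4,\qquad D(-L_-)\ge(1-u)L_--\frac14=\frac{L_-}4.\tag{7}$$

**Step 3: comparison.** On $[-L_-,L_+]$, define

$$D_0(c):=\frac{c^2}{4(1+\kappa c)},\qquad M_0(\theta):=D_0''(\theta)=\frac1{2(1+\kappa\theta)^3}.$$

Since $1+\kappa L_+=L_+$ and $1-\kappa L_-=L_-$, we have $D_0(L_+)=L_+/4$ and $D_0(-L_-)=L_-/4$. The function $H:=D-D_0$ has an absolutely continuous derivative. By (7), it satisfies

$$H(0)=H'(0)=0,\qquad H(L_+)\ge0,\qquad H(-L_-)\ge0,\qquad H''=M-M_0\ \text{ a.e.}$$

The set

$$I:=\{\theta\in[-L_-,L_+]:M(\theta)\ge M_0(\theta)\}=\{\theta\in[-L_-,L_+]:\Psi(\theta)\le2^{1/3}(1+\kappa\theta)\}$$

is an interval, because $\Psi$ is convex. It meets $(0,L_+)$: otherwise $H''<0$ almost everywhere there, which would give $H(L_+)<0$. For the same reason it meets $(-L_-,0)$. Hence $I$ contains a neighborhood of $0$.

Let $t=\sup I$. On $[0,t]$, $H$ is convex with $H(0)=H'(0)=0$, so it is nonnegative. On $[t,L_+]$ it is concave, with nonnegative values at both ends. Thus $H\ge0$ on $[0,L_+]$.

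**Step 4: the bounds on $F_\pm$.** Since $1+\kappa w=1/(2u)$,

$$uF_+=D(w)\ge D_0(w)=\frac1{32u}=\frac F{8u}.$$

Replacing $Y$ by $-Y$ exchanges the children and gives the bound on $F_-$.

**Step 5: the gains.** Lemma 4.1, applied to each child, gives $g_\pm\ge4F_\pm^2$. By the arithmetic–geometric mean inequality and $u(1-u)\le1/4$,

$$u\,g_++(1-u)\,g_-\ge\frac{F^2}{16}\left(\frac1{u^3}+\frac1{(1-u)^3}\right)\ge\frac{F^2}{8\,(u(1-u))^{3/2}}\ge\frac{F^2}{4u(1-u)}=\frac g4.\qquad∎$$

### A.4 Proof of Theorem 4.1

By Lemma 4.1 and induction, $A$ has conditional mean $\mathbb EA$ in every cell of the tree. So each $Z_k$ is invariant.

Let $G_j$ be the probability-weighted sum of the gains of the cells at depth $j$, where the root has depth $0$. Lemma 4.1 gives $G_0\ge\frac34c_s\Gamma$. Lemma 4.2, applied in each cell, gives $G_{j+1}\ge G_j/4$. The martingale $\mathbb E[Y\mid Z_j]$ has orthogonal increments, so

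$$\operatorname{Var}\mathbb E[Y\mid Z_k]=\sum_{j=0}^{k-1}G_j\ge\frac43(1-4^{-k})\,G_0\ge(1-4^{-k})\,c_s\Gamma.$$

Let $\mathcal F$ be the $\sigma$-algebra generated by all the $Z_k$, and put $Z_\infty:=\mathbb E[Y\mid\mathcal F]$. This is a measurable function of $(Y,A)$. Martingale convergence in $L^2$ gives $\mathbb E[A\mid\mathcal F]=\mathbb EA$ and $\operatorname{Var}Z_\infty\ge c_s\Gamma$. By the tower property, $Z_\infty$ is invariant and $\mathbb E[Y\mid Z_\infty]=Z_\infty$. ∎

### A.5 Proof of Theorem 4.2

For $s\notin\{0,1/2\}$, the power $s/(1-2s)$ of the density (3) is affine on its convex support. For $s=0$ its logarithm is affine, and for $s=1/2$ it is uniform on a triangle. So $(Y,A)$ is $s$-concave by (B1) and (B2).

The density depends only on $x_1+x_2$. Hence $U:=(X_1-X_2)/A$ is uniform on $[-1,1]$ and independent of $A$, and $A$ has density $(1-s)\,a\,(1-sa)^{1/s-2}$. Beta integrals (Gamma integrals for $s=0$) give

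$$\mathbb EA=\frac2{1+s},\qquad\mathbb EA^2=\frac6{(1+s)(1+2s)},\qquad\text{so}\qquad(\mathbb EA)^2=c_s\,\mathbb EA^2.$$

The variables $AU$ and $A$ are uncorrelated. Thus $\Gamma=\operatorname{Var}(AU)=\mathbb EA^2/3$ for every $b$, and the correlation of $Y=AU+bA$ with $A$ ranges over $(-1,1)$.

Let $Z$ be invariant. Then $\operatorname{Var}\mathbb E[Y\mid Z]$ does not depend on $b$, so take $b=0$. On the space carrying $(X,Z)$, define a probability measure $Q$ by $dQ=(A/\mathbb EA)\,d\Pr$. Under $Q$:

- $Z$ has its original law, because $\mathbb E[A\mid Z]=\mathbb EA$;
- $U$ is still uniform, because it is independent of $A$;
- $\mathbb E_Q[U\mid Z]=\mathbb E[AU\mid Z]/\mathbb E[A\mid Z]=\mathbb E[Y\mid Z]/\mathbb EA$.

Consequently,

$$\operatorname{Var}\mathbb E[Y\mid Z]=(\mathbb EA)^2\left(\frac13-\mathbb E_Q\operatorname{Var}_Q(U\mid Z)\right)=c_s\Gamma\,\big(1-3\,\mathbb E_Q\operatorname{Var}_Q(U\mid Z)\big).$$

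This proves the first bound.

Now suppose that $Z$ takes at most $N$ values, with probabilities $p_z>0$. Under $Q$, the conditional density of $U$ given $Z=z$ is at most $1/(2p_z)$. A density bounded by $h$ has variance at least $1/(12h^2)$, so $\operatorname{Var}_Q(U\mid Z=z)\ge p_z^2/3$. Therefore

$$3\,\mathbb E_Q\operatorname{Var}_Q(U\mid Z)\ge\sum_zp_z^3\ge N^{-2}.\qquad∎$$

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

The vector $v$ lies in the range of $\Sigma$. After centering and whitening on that range, we may assume that $\mathbb E\Phi=0$, $\Sigma=I$ and $v=re$, with $|e|=1$ and $0\le r\le1$.

Apply Theorem 4.1 to $Y=e^\top\Phi$ and $A=\Phi-Ye$, for which $\Gamma=1$. Invariance gives $\mathbb E[\Phi\mid Z_\infty]=Z_\infty e$. Its covariance is $\lambda ee^\top$ for some $\lambda\ge c_s$. Release $Z_\infty$ with probability $c_sr^2/\lambda$, independently of $\Phi$, and an erasure symbol otherwise. The covariance of the conditional mean is then $c_svv^\top$.

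For optimality, take $\Phi=(Y,A)$ from Theorem 4.2 with $b=0$, and $v=(\sqrt\Gamma,0)$. Any $Z$ with $\operatorname{Cov}\mathbb E[\Phi\mid Z]=c\,vv^\top$ is invariant and has accuracy $c\Gamma$. Hence $c\le c_s$. ∎

### B.2 Proof of Theorem 5.2

The first inequality holds because $B_\rho$ is nondecreasing and $c_s\le1$. The last is the bound of Zhao et al. (2022) recalled in Section 3.

For the middle inequality, standardize $Y$ and $A$, and assume $\rho\ge0$. Write $Y=\sqrt{1-\rho^2}\,Y_0+\rho A$, so that $\Phi=(Y_0,A)$ has identity covariance. Apply Theorem 5.1 with

$$v=(\sqrt{1-t},\sqrt t),\qquad t=\min(\alpha/c_s,\rho^2).$$

The resulting representation has leakage $c_st\le\alpha$ and accuracy

$$c_s\big(\sqrt{(1-\rho^2)(1-t)}+\rho\sqrt t\big)^2=c_sB_\rho(\alpha/c_s).$$

The claim at $\alpha=0$ is Theorem 4.2. ∎

### B.3 Proof of Proposition 5.1

Let $A$ be Bernoulli with mean $\varepsilon\in(0,1)$. Let $Y=A\xi$, where $\xi\in\{-1,1\}$ is independent of $A$ and has mean $r$. Then $\operatorname{Var}A=\varepsilon(1-\varepsilon)$ and $\operatorname{Var}Y=\varepsilon(1-\varepsilon r^2)\ge\operatorname{Var}A$. The correlation is $r\sqrt{(1-\varepsilon)/(1-\varepsilon r^2)}$, which by continuity equals $\rho$ for some $r\in(-1,1)$.

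Since $|Y|\le A$, any $Z$ with normalized leakage at most $\alpha$ satisfies

$$\operatorname{Var}\mathbb E[Y\mid Z]\le\mathbb E\big(\mathbb E[A\mid Z]^2\big)\le\alpha\operatorname{Var}A+\varepsilon^2.$$

Thus $T(\alpha)\le\alpha+\varepsilon/(1-\varepsilon)$, which is at most $\alpha+\delta$ for small $\varepsilon$. The lower bound $T(\alpha)\ge\alpha$ was noted in Section 3. ∎
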